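\documentclass[11pt,reqno]{amsart}
\usepackage[comma]{natbib}
\usepackage[a4paper,left=1in,right=1in,top=1.25in,bottom=1.25in]{geometry}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}{Definition}

\theoremstyle{remark}
\newtheorem{example}{Example}

\begin{document}

\title[]{Convex ordering of parasite burden distributions by a minimum principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Carlton and McVinish showed that, in a model with density-dependent parasite deaths, two limiting burden distributions with the same mean are convex ordered whenever the ratio of their death rates is non-increasing. We give a short, self-contained proof, which consists of observing that the difference of the stop-loss transforms cannot have a negative minimum. It has no case distinctions and neither counts sign changes nor uses a crossing criterion.
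\end{abstract}

\maketitle

\section{Introduction}

Consider a host that acquires parasites one at a time at a constant rate $\phi>0$. While it carries $m$ parasites, each of them dies at rate $\sigma(m)$, and the host's own survival is unaffected by its burden. In this model, studied by \citet{AG:82}, \citet{BP:00} and \citet{CM:26}, positive density dependence is the condition
\begin{equation}
0<\sigma(1)\leq\sigma(2)\leq\cdots. \label{eq:density}
\end{equation}
The burden of a surviving host is a birth-death process whose limiting distribution $\pi(\phi,\sigma)$ has mass function
\begin{equation}
\pi_m(\phi,\sigma)=\frac{1}{Z(\phi,\sigma)}\prod_{k=1}^m\frac{\phi}{k\sigma(k)},\quad m\in\{0,1,2,\ldots\}. \label{eq:pmf}
\end{equation}
This formula defines a distribution for any positive sequence $\sigma$, monotone or not, as long as the normalising constant $Z(\phi,\sigma)$ is finite.

\begin{example}
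The rates $\sigma(m)=m^{\nu-1}$ give $\pi_m\propto\phi^m/(m!)^\nu$, the Conway-Maxwell-Poisson distribution. Here $\nu\geq0$, with $\phi<1$ in the geometric case $\nu=0$. Condition (\ref{eq:density}) holds when $\nu\geq1$.
\end{example}

\begin{example}
The rates $\sigma(m)=\nu+m$, where $\nu>-1$, give $\pi_m\propto\phi^m/(m!\,\Gamma(m+\nu+1))$, the Bessel distribution of \citet{YK:00}.
\end{example}

Aggregation of parasites among hosts can be compared through the following order. For non-negative random variables with a common positive mean it coincides with the Lorenz order \citep[Equation 3.A.33]{SS:07}.

\begin{definition}
Let $X$ and $Y$ have finite means. The {\em convex order} $X\leq_{\rm cx}Y$ holds when $\mathbb{E}[\psi(X)]\leq\mathbb{E}[\psi(Y)]$ for every convex $\psi:\mathbb{R}\to\mathbb{R}$, the value $+\infty$ being allowed. The same notation is used for the distributions of $X$ and $Y$.
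\end{definition}

\citet[Theorem 1]{CM:26} proved that, at a common mean, the burden under $\sigma_1$ is smaller in the convex order than the burden under $\sigma_2$ if $\sigma_2/\sigma_1$ is non-increasing. The hypothesis makes the likelihood ratio log-convex, so their theorem is an instance of a result of \citet{Whitt:85} on relative log-concavity, which in turn goes back to the crossing arguments of \citet{KN:63}.

A proof by crossings has two stages. The first shows that the mass functions cross exactly twice: identical distributions are set aside, the absence of a crossing is excluded by the total masses, a single crossing by stochastic ordering and the means, and further crossings by log-convexity. The second deduces the convex order from the two crossings. For the second stage \citet{CM:26} cite \citet[Theorem 3.A.44]{SS:07}, as do \citet[Proposition 3.2]{CMMS:26} for the Conway-Maxwell-binomial distribution. The simplest complete version we know is that of \citet[Theorems 2.2 and 2.3]{MM:22}, who count the crossings and then subtract from $\psi$ its chord between the two crossing points. A different route is to apply to the likelihood ratio a covariance inequality of \citet[Theorem 1.2]{BHS:23}, which they prove from an identity for determinants and also from the FKG inequality.

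Our proof dispenses with both stages. Let $x_+=\max(x,0)$. When the means agree, the difference $\mathbb{E}[(Y-k)_+]-\mathbb{E}[(X-k)_+]$ of the stop-loss transforms can be computed from the burdens above $k$ alone, or from those below $k$ alone. Looking at these two expressions at a negative minimum gives an immediate contradiction.

The ingredients are classical. Log-convexity of the likelihood ratio is used by \citet{CM:26}, the reduction to stop-loss transforms is standard \citep[Theorem 3.A.1]{SS:07}, and examining a second difference at an extremum is the usual proof of the discrete maximum principle. Reading the curvature of a difference of stop-loss transforms from the two distributions is also familiar in martingale transport; see, for example, \citet{HK:15}. Our contribution is only their combination into the argument below, which we have not found elsewhere. Everything it needs is proved here.

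\section{Main result}

\subsection{Mean parametrisation}

The proof of the ordering uses only that the two means are equal. For completeness, we first check that each mean $\mu>0$ arises from exactly one infection rate, provided $m\sigma(m)\to\infty$. This proviso holds under (\ref{eq:density}).

By the ratio test, $Z$ is an entire function of $\phi$, and it equals one at $\phi=0$. The mean $\mu(\phi,\sigma)=\phi\,\partial_\phi\log Z$ is therefore smooth on $(0,\infty)$ and tends to zero with $\phi$. It is strictly increasing because $\phi\,\partial_\phi\mu$ is the variance of (\ref{eq:pmf}). Finally, for each $m$,
\[
\pi_m\leq\frac{\pi_m}{\pi_{m+1}}=\frac{(m+1)\sigma(m+1)}{\phi}\to0\quad\text{as }\phi\to\infty,
\]
so the mass leaves every finite set and $\mu(\phi,\sigma)\to\infty$. Hence there is a unique distribution of the form (\ref{eq:pmf}) with death rates $\sigma$ and mean $\mu$. We denote it by $\pi[\mu,\sigma]$.

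\subsection{Convex ordering in $\sigma$}

Write $\Delta^2f(k)=f(k-1)-2f(k)+f(k+1)$. On the integers, the second difference of $n\mapsto n_+$ is one at $n=0$ and zero elsewhere.

\begin{theorem}\label{thm:main}
Let $\sigma_1$ and $\sigma_2$ be positive sequences with $\sigma_2(m)/\sigma_1(m)$ non-increasing in $m$. If the distributions $\pi(\phi_1,\sigma_1)$ and $\pi(\phi_2,\sigma_2)$ are defined and have the same finite mean, then $\pi(\phi_1,\sigma_1)\leq_{\rm cx}\pi(\phi_2,\sigma_2)$. In particular, when both sequences also satisfy (\ref{eq:density}), $\pi[\mu,\sigma_1]\leq_{\rm cx}\pi[\mu,\sigma_2]$ for every $\mu>0$.
\end{theorem}

\begin{proof}
Let $X$ and $Y$ have mass functions $p=\pi(\phi_1,\sigma_1)$ and $q=\pi(\phi_2,\sigma_2)$. The sequence $h(m)=\log(q_m/p_m)$ is convex, since its increments
\begin{equation}
h(m)-h(m-1)=\log\frac{\phi_2\,\sigma_1(m)}{\phi_1\,\sigma_2(m)} \label{eq:h}
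\end{equation}
are non-decreasing. For integers $k\geq0$ put
\begin{equation}
D(k)=\sum_{m\geq0}(m-k)_+(q_m-p_m)=\sum_{m\geq0}(k-m)_+(q_m-p_m). \label{eq:D}
\end{equation}
The sums agree because their difference is $\mathbb{E}[Y-k]-\mathbb{E}[X-k]=0$. The second gives $D(0)=0$, and the first gives $D(k)\to0$ as $k\to\infty$, the means being finite.

If $D$ takes a negative value, it therefore attains a negative minimum at some $k\geq1$. Each sum in (\ref{eq:D}) then has a negative term, so $h$ is negative somewhere on each side of $k$. By convexity $h(k)<0$, that is, $q_k<p_k$. But $q_k-p_k=\Delta^2D(k)\geq0$ at a minimum. Hence $D\geq0$, which says that $\mathbb{E}[(X-k)_+]\leq\mathbb{E}[(Y-k)_+]$ for all integers $k\geq0$.

For convex $\psi$ and integers $m\geq0$,
\begin{equation}
\psi(m)=\psi(0)+(\psi(1)-\psi(0))\,m+\sum_{k\geq1}\Delta^2\psi(k)\,(m-k)_+, \label{eq:psi}
\end{equation}
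as the two sides agree at $m=0,1$ and have the same second differences. Since $\Delta^2\psi\geq0$, taking expectations term by term gives $\mathbb{E}[\psi(X)]\leq\mathbb{E}[\psi(Y)]$.
\end{proof}

Constant death rates give the Poisson distribution, so we recover the corollary and the two examples of \citet{CM:26}.

\begin{corollary}\label{cor:poisson}
Under (\ref{eq:density}), $\pi[\mu,\sigma]\leq_{\rm cx}\mathsf{Poisson}(\mu)$ for every $\mu>0$.
\end{corollary}

\begin{example}[Conway-Maxwell-Poisson distribution]
For $0\leq\nu_2<\nu_1$, the rates $\sigma_i(m)=m^{\nu_i-1}$ have the decreasing ratio $m^{\nu_2-\nu_1}$. At a fixed mean, the family thus decreases in the convex order over the whole range $\nu\geq0$.
\end{example}

\begin{example}[Bessel distribution]
For $-1<\nu_1<\nu_2$, the rates $\sigma_i(m)=\nu_i+m$ have the decreasing ratio $(\nu_2+m)/(\nu_1+m)$. At a fixed mean, this family increases with $\nu$ in the convex order.
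\end{example}

\subsection{Strictness of the ordering}

The same reasoning, applied at a zero of $D$, settles when equality can occur.

\begin{corollary}\label{cor:strict}
Under the hypotheses of Theorem \ref{thm:main}, let $X\sim\pi(\phi_1,\sigma_1)$ and $Y\sim\pi(\phi_2,\sigma_2)$ have the same finite mean, and suppose $\sigma_2/\sigma_1$ is not constant. Then $\mathbb{E}[\psi(X)]<\mathbb{E}[\psi(Y)]$ for every convex $\psi$ that is not affine on $\{0,1,2,\ldots\}$ and has $\mathbb{E}[\psi(X)]<\infty$.
\end{corollary}

\begin{proof}
By (\ref{eq:psi}), $\mathbb{E}[\psi(Y)]-\mathbb{E}[\psi(X)]=\sum_{k\geq1}\Delta^2\psi(k)D(k)$, so it suffices to show that $D(k)>0$ for all $k\geq1$. Suppose $D(k)=0$ for some $k\geq1$. Then $k$ minimises $D$, so $h(k)\geq0$. Both sums in (\ref{eq:D}) vanish, so $h(i)\leq0$ and $h(j)\leq0$ for some $i<k<j$. If $h(m)<0$ for some $m\neq k$, then $k$ lies strictly between $m$ and one of $i,j$, and convexity gives $h(k)<0$, which is false. Thus $q_m\geq p_m$ for all $m$, and so $q=p$. By (\ref{eq:h}), $\sigma_2/\sigma_1$ is then constant, contrary to assumption.
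\end{proof}

With $\psi(x)=x^2$ and $\sigma_2$ constant, this recovers the result of \citet[Theorem 3]{BP:00} that (\ref{eq:pmf}) has variance strictly below its mean when $\sigma$ satisfies (\ref{eq:density}) and is not constant.

\section{Concluding remarks}

The model enters the proof of Theorem \ref{thm:main} through a single fact: if $q<p$ at two burdens, then $q<p$ at every burden between them. The argument therefore applies unchanged to any two count distributions with this property and the same finite mean. There is no need to find where the set $\{m:q_m<p_m\}$ begins or ends, or to ask whether it is empty or unbounded. These are the questions that the count of crossings serves to answer, which is why that count can be omitted.

\end{document}
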